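# Near-Optimal β-VAEs on Many Bounded Factors Ignore Their Latent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard explanation of disentanglement in β-VAEs rests on the stochastic part of the reconstruction loss. Latent noise reaches the decoder output, and it is cheapest when the latent axes follow the local principal components. We ask whether an optimal nonlinear β-VAE pays this stochastic loss at all. We consider data made of $n$ independent bounded tiles, such as the uniform distribution on a box or a mosaic of dSprites images. For fixed β below the collapse threshold and growing $n$, we prove that (i) **in every near-optimal model whose posterior widths vary by a bounded factor across inputs, the stochastic share of the reconstruction loss tends to zero**; (ii) such a model gains nothing per tile when its noise is reduced by a constant factor; (iii) every disentangled encoder loses a constant per tile to a model whose MIG tends to zero. The decoder and the latent dimension are unrestricted. For Gaussian factors the PCA solution is exactly optimal, but an arbitrarily mild squashing of each factor brings about all three conclusions. It also follows that an optimal code for a bounded scalar source on the Gaussian channel cannot benefit from a better channel.

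## 1 Introduction

The connection between variational autoencoders and principal component analysis (PCA) is the leading account of why β-VAEs disentangle (Rolínek et al., 2019; Lucas et al., 2019). Zietlow, Rolínek and Martius (2021) locate it in one term of the objective. They split the reconstruction loss into a deterministic and a stochastic part. For linear models, they derive the PCA alignment from the stochastic part alone. Their dataset manipulations work through the same term, and they hypothesize that β-VAEs succeed because the local structure of variance agrees with the generating factors.

This account presupposes that the latent noise reaches the output. A linear decoder must pass it on, but a nonlinear decoder could remove it. This leads to our question:

> *On data whose local structure agrees perfectly with the generating factors, how much of the reconstruction loss of an optimal β-VAE is stochastic?*

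For Gaussian factors and small β, the PCA solution is optimal and almost all of its reconstruction loss is stochastic. For many bounded factors, we show that **almost none of it can be**. Near-optimality forces the model to act as an error-correcting code, so that two latent samples of one image decode to nearly the same output. This holds at fixed β, while the reconstructions remain blurred.

That *some* near-optimal model behaves this way follows from Shannon's separation principle. Our main contribution is the converse, which applies to all near-optimal models with a bounded spread of posterior widths. The proof compares two rates. Optimality limits the effect of moving the noise by $\theta$ to order $\theta^2$. It also forces the output to be nearly discrete, and a nonconstant discrete function of Gaussian noise reacts at order $\theta$.

## 2 Related work

We draw on three lines of research: (i) the mechanism behind disentanglement, (ii) the structure of optimal autoencoders, and (iii) joint source-channel coding.

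**Inner workings of VAEs.** Nakagawa et al. (2021) and Reizinger et al. (2022) extend the PCA picture to smooth nonlinear models with small noise, and Allen (2024) studies it through stationarity conditions. These works describe the decoder by its derivatives. We assume no smoothness and keep β fixed.

**Optimal autoencoders.** Alemi et al. (2018) read the objective as a rate-distortion trade-off. Flexible VAEs can memorize a finite dataset or partition the latent space (Dai et al., 2018; Rezende and Viola, 2018). For data with a few prototypes, Kalinin (2026) finds latent domains separated by walls that sharpen as β decreases. Optimal reproductions of a bounded scalar source are discrete (Rose, 1994). For finite datasets in higher dimension, discreteness follows from the finiteness of the set of modes of a Gaussian mixture. H. Wang proved this in 2026 for equal covariances; see Okuno (2026) and Améndola and Rodriguez (2026).

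**Source-channel coding.** Digital codes are asymptotically optimal (Shannon, 1959), whereas uncoded transmission is optimal only for matched sources and channels (Gastpar et al., 2003). Our Theorem 2 adapts these two facts to VAEs. The results closest to Theorems 1 and 3 limit what a good code can gain from a better channel (Reznic et al., 2006; Khezeli and Chen, 2016; Kochman et al., 2019). They use auxiliary random variables and are evaluated mainly for Gaussian sources on Gaussian channels and binary sources on binary channels. To our knowledge, it was not known that the gain is exactly zero for every bounded scalar source on the Gaussian channel. Our proof borrows the rotation argument of Kindler and O'Donnell (2012) for Gaussian noise sensitivity (Borell, 1985).

## 3 Background

### 3.1 The Objective and Its Stochastic Part

A VAE with $d$ latent variables consists of measurable maps $\mu$, $\sigma>0$ and $f$. It encodes a data point $X$ as $Z=\mu(X)+\sigma(X)\odot\xi$, where $\xi\sim\gamma=\mathcal N(0,I_d)$. Writing $q_x$ for the law of $Z$ given $X=x$, the objective is

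$$\mathcal L=\mathcal L_{\rm rec}+\beta\mathcal L_{\rm KL},\qquad \mathcal L_{\rm rec}=\mathbb E\|X-f(Z)\|^2,\qquad \mathcal L_{\rm KL}=\mathbb E\,\mathrm{KL}(q_X\|\gamma).\tag{1}$$

With $\bar f(X)=\mathbb E[f(Z)\mid X]$, we have

$$\mathcal L_{\rm rec}=\mathbb E\|X-\bar f(X)\|^2+\mathcal L_{\rm stoch},\qquad \mathcal L_{\rm stoch}=\mathbb E\|f(Z)-\bar f(X)\|^2.\tag{2}$$

Zietlow et al. use $f(\mu(X))$ in place of $\bar f(X)$. The two agree for linear decoders, and $\bar f$ keeps the split exact for nonlinear ones.

We say that the VAE has **noise spread** $\kappa$ if there are numbers $a_j\in(0,1]$ with $a_j\le\sigma_j(x)\le\kappa a_j$ for all $x$ and $j$. Input-independent widths $\sigma_j\le1$ give $\kappa=1$, however small or unequal they are. Clamping the log-variance to a fixed interval gives a fixed $\kappa$.

### 3.2 Quantifying Optimality

Let $X=(X_1,\dots,X_n)$ have independent blocks, and put

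$$\ell_i=\inf_Y\big\{\mathbb E\|X_i-Y\|^2+\beta I(X_i;Y)\big\},\qquad \Lambda=\sum_i\ell_i.$$

Independence gives $I(X;Y)\ge\sum_iI(X_i;Y_i)$. Hence every random reconstruction $Y$ satisfies

$$\mathbb E\|X-Y\|^2+\beta I(X;Y)\ge\Lambda.\tag{3}$$

We also have

$$\mathcal L_{\rm KL}=I(X;Z)+\mathrm{KL}(P_Z\|\gamma).\tag{4}$$

The **excess** $\Delta=\mathcal L-\Lambda$ of a VAE is therefore nonnegative.

## 4 Methods

We first describe the datasets, then bound the stochastic loss by the excess, and finally show that the excess of optimal models is small. All proofs are in the supplementary material.

### 4.1 The Generative Process

Fix $\beta,B>0$ and integers $m,N$. Let $\mathbb B$ be the closed ball of radius $B$ around the origin of $\mathbb R^m$. A **tile** is a random vector in $\mathbb B$ that is supported on a line or on at most $N$ points. A **mosaic** $X=(X_1,\dots,X_n)$ consists of independent tiles, whose laws may differ.

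One example is a uniform point in a box with distinct side lengths in $[1,2]$. Its generative process is a diagonal linear map with distinct singular values, so its principal directions are exactly the generating factors. Another example consists of $n$ independent images from dSprites, Shapes3D or any other finite dataset, placed side by side.

Write $\operatorname{Var}X_i=\mathbb E\|X_i-\mathbb EX_i\|^2$. This is the loss of a collapsed model on tile $i$. We call the mosaic **informative** if, for a fixed $v>0$,

$$\ell_i\le\operatorname{Var}X_i-v\quad\text{for all }i.\tag{5}$$

By quantization, $\ell_i\to0$ uniformly as $\beta\to0$. So (5) holds for small β whenever the variances are bounded below. Constants may depend on $\beta,B,m,N$ and, where (5) is assumed, on $v$. They never depend on $n$ or $d$.

### 4.2 Disappearance of the Stochastic Loss

**Theorem 1 (Near-optimal VAEs ignore their noise).** *For every $\eta>0$ there is a constant $C_\eta$ such that, on every mosaic, every VAE with noise spread $\kappa$ and excess $\Delta\le n$ satisfies*

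$$\mathcal L_{\rm stoch}\le\eta n+C_\eta\,\kappa\sqrt{n\Delta}.$$

In particular, bounded $\kappa$ and $\Delta=o(n)$ imply $\mathcal L_{\rm stoch}=o(n)$. The proof has three steps.

1. A small excess confines most decoded tiles to a few small, separated balls.
2. Decode two latent samples whose noise differs by about $\theta$, and average the results. This costs only $O(\theta^2n)$ additional nats. If the two outputs differed much, their average would violate (3). So only $O(\theta^2n+\Delta)$ tiles change their ball.
3. A chain of $O(\kappa/\theta)$ such moves leads to independent noise. Resampling the noise therefore moves only $O(\kappa\theta n+\kappa\Delta/\theta)$ tiles.

### 4.3 Which Models Are Near-Optimal

We call an encoder **tile-wise** if each pair $(\mu_j,\sigma_j)$ depends on at most one tile. This includes every encoder in which each latent variable responds to a single generating factor.

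**Theorem 2 (Entangled codes beat disentangled ones).** *Consider an informative mosaic with $n$ large.*

*(a) For every $d\ge1$ there is a VAE with a constant width $\sigma_j\equiv s<1$ and $\Delta\le C\sqrt{n\log n}$. If $n/K\le d\le Kn$, it can be chosen so that also $s\ge1/C_K$ and $\sum_{i,j}I(X_i;Z_j)\le C_K/n$.*

*(b) Every VAE with a tile-wise encoder has $\Delta\ge cn$ for a constant $c>0$, whatever its latent dimension and noise spread.*

A generating factor $w$ of tile $i$ satisfies $I(w;Z_j)\le I(X_i;Z_j)$. If the (binned) factors have entropies bounded below, the Mutual Information Gap (MIG; Chen et al., 2018) of the model in (a) therefore tends to zero.

**Corollary 1.** *Fix $\kappa$, and take informative mosaics with $n\to\infty$ and any latent dimensions $d_n\ge1$. Every sequence of VAEs that minimizes $\mathcal L$ up to $o(n)$, among those of dimension $d_n$ and spread $\kappa$, satisfies*

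$$\mathcal L_{\rm stoch}/\mathcal L_{\rm rec}\to0.$$

*The same holds if a fixed positive multiple of the total correlation of $Z$ is added to the objective, as in FactorVAE and β-TC-VAE.*

## 5 Consequences

We examine three aspects of the result: its sensitivity to a small change of the data, its dependence on the Gaussian posterior, and its persistence at other noise levels.

### 5.1 Effect of a Small Manipulation

Let $X_i=\lambda_iw_i$, with independent standard normal factors $w_i$, distinct $\lambda_i\in[1,2]$ and $\beta<2$. Consider the linear VAE

$$\sigma_i^2=\frac{\beta}{2\lambda_i^2},\qquad \mu_i=\sqrt{1-\sigma_i^2}\;w_i,\qquad f_i(z)=\lambda_i\sqrt{1-\sigma_i^2}\;z_i.$$

On factor $i$ it has distortion $\beta/2$ and rate $\frac12\log(2\lambda_i^2/\beta)$. By the Gaussian rate-distortion formula, $\Delta=0$. Its stochastic loss on that factor is $\frac\beta2(1-\sigma_i^2)$, so the stochastic share is at least $1-\beta/2$ for every $n$.

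Now replace each $X_i$ by $B\tanh(X_i/B)$. This **preserves the generating factors and keeps the Jacobian diagonal**. For large $B$, it changes each pixel arbitrarily little in mean square. The map is 1-Lipschitz and so does not increase $\ell_i$, which shows that (5) holds for large $B$.

For any such fixed $B$, the stochastic share at the optimum tends to zero as $n\to\infty$, and all disentangled encoders become suboptimal. Unlike the manipulations of Zietlow et al., this one misaligns nothing.

### 5.2 Comparison to an Unconstrained Posterior

Optimal compression alone does not explain Theorem 1. If the posterior may be non-Gaussian, a tile-wise encoder attains $\Lambda$ exactly. On informative mosaics its stochastic loss is at least $e^{-4B^2/\beta}vn$ (Sec. A.1). The effect therefore comes from combining Gaussian latent noise with bounded data.

### 5.3 Robustness over Noise Levels

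One might expect that the encoder stores finer detail which the decoder does not use. A cleaner latent sample reveals no such detail.

**Theorem 3 (Less noise does not help).** *Take VAEs on mosaics with $n\to\infty$, bounded noise spread and $\Delta=o(n)$. For every fixed $t\in(0,1]$,*

$$\inf_g\ \mathbb E\big\|X-g\big(\mu(X)+t\,\sigma(X)\odot\xi\big)\big\|^2\ \ge\ \mathcal L_{\rm rec}-o(n),$$

*where $g$ ranges over all measurable decoders.*

**Corollary 2.** *Consider an i.i.d. source that is bounded and scalar, or finitely supported in $\mathbb R^m$. Let $D$ be its distortion-rate function for squared error. The source is sent over a Gaussian channel with signal-to-noise ratio $P>0$ and $b>0$ channel uses per symbol. Put $R=\frac b2\log(1+P)$.*

*If a sequence of codes attains the optimal distortion $D(R)$, then its encoders cannot attain a distortion below $D(R)$ at any smaller positive noise level, with any decoders.*

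This saturation is a familiar drawback of digital transmission. For bounded scalar sources, no analog or hybrid scheme avoids it while remaining optimal at the design point.

## 6 Conclusion

On mosaics with many tiles, the term credited with aligning the latent space vanishes per tile at the optimum, and disentangled encoders are suboptimal. A favourable local structure and the β-VAE objective are therefore not a sufficient inductive bias. If training produces a disentangled encoder on such data, the architecture or the optimizer has kept the model away from the optimum.

The results concern global optima with many factors. They do not describe trained networks on a single dSprites image, and the constants obtained by compactness are not explicit. We also do not claim that every near-optimal model has a small MIG. Two cases of Theorem 1 remain open: unrestricted noise spread, and tiles that are continuous nonlinear manifolds.

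# Supplementary Material

## A Proofs

### A.1 The Formal Setting

We recall rate-distortion duality (Csiszár, 1974) for a single tile $X$ with law $p$. Put $A=4B^2/\beta$. Among probability measures on $\mathbb B$, let $\nu$ maximize $\mathbb E\log h(X)$, where

$$h(x)=\int e^{-\|x-y\|^2/\beta}\,\nu(dy).$$

A maximizer exists by weak compactness. Define

$$\iota(x,y)=-\frac{\|x-y\|^2}{\beta}-\log h(x),\qquad \Phi(y)=\mathbb E\,e^{\iota(X,y)},\qquad \psi=-\log\Phi.$$

For $x,y\in\mathbb B$ we have $e^{-A}\le h(x)\le1$ and $|\iota(x,y)|\le A$.

Varying $\nu$ towards a point mass gives $\Phi\le1$ on $\mathbb B$. Projection onto $\mathbb B$ can only increase $\Phi$, so $\psi\ge0$ everywhere. Since $\int\Phi\,d\nu=1$, we have $\Phi=1$ on the support of $\nu$. Hence $P^*=e^{\iota}\,(p\otimes\nu)$ is a coupling of $p$ and $\nu$.

Let $\Pi_y=e^{\iota(\cdot,y)}p/\Phi(y)$. For any square-integrable $Y$, changing the reference measure from $p$ to $\Pi_Y$ in $I(X;Y)=\mathbb E\,\mathrm{KL}(P_{X|Y}\|p)$ gives

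$$\mathbb E\|X-Y\|^2+\beta I(X;Y)=-\beta\,\mathbb E\log h(X)+\beta\,\mathbb E\psi(Y)+\beta\,\mathbb E\,\mathrm{KL}(P_{X|Y}\|\Pi_Y).$$

The last two terms are nonnegative and vanish under $P^*$. Thus $P^*$ is optimal and $\ell=-\beta\,\mathbb E\log h(X)$.

For a mosaic, we index these objects by $i$. Summing the identity over the tiles of $Y=f(Z)$ and using (4), we obtain

$$\sum_i\mathbb E\psi_i(Y_i)+\sum_i\mathbb E\,\mathrm{KL}(P_{X_i|Y_i}\|\Pi_{i,Y_i})\le\frac\Delta\beta.\tag{6}$$

**Remark.** The encoder of Sec. 5.2 is $P^*(dy\mid x)$, with prior $\nu$ and the identity as decoder. On the support of $\nu$ we have $\nabla\Phi=0$, which says that $Y=\mathbb E[X\mid Y]$. So $\operatorname{Var}Y=\operatorname{Var}X-\mathbb E\|X-Y\|^2\ge v$. Since $P^*(dy\mid x)\ge e^{-A}\nu(dy)$, the conditional variance of $Y$ is at least $e^{-A}v$.

### A.2 Proof of Theorem 1

In this subsection, $C$ may depend on $\eta$. Let $Y=f(Z)$, and take the balls and the number $\tau$ from Lemma 1 (Sec. A.6).

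**Step 1: Rounding.** Let $S_i\ge1$ be the index of the ball containing $Y_i$, and let $\hat Y_i$ be its centre. If there is no such ball, put $S_i=0$ and $\hat Y_i=0$. By (6) and Lemma 1,

$$\sum_i\mathbb E\big[(1+\|Y_i\|^2)\mathbf 1_{S_i=0}\big]\le\frac{\Delta}{\beta\tau}.$$

Consequently,

$$\sum_i\mathbb P(S_i=0)\le C\Delta,\qquad \mathbb E\|Y-\hat Y\|^2\le\frac{\eta n}4+C\Delta.\tag{7}$$

**Step 2: A small move.** For $\theta\in(0,\frac12]$, let $\tilde Z$ be the perturbed sample of Lemma 2, with output $\tilde Y$ and indices $\tilde S_i$. If $S_i$ and $\tilde S_i$ are different and both nonzero, then $\|Y_i-\tilde Y_i\|\ge\tau$. Also $\beta\mathcal L_{\rm KL}\le\Lambda+\Delta\le(B^2+1)n$. Lemma 2 and (7) therefore give

$$\sum_i\mathbb P(S_i\ne\tilde S_i)\le2\sum_i\mathbb P(S_i=0)+\tau^{-2}\,\mathbb E\|Y-\tilde Y\|^2\le C(\Delta+\theta^2n).$$

**Step 3: Full resampling.** Let primes denote a second latent sample that is independent of $Z$ given $X$. Put $k=\lceil\pi\kappa/(2\theta)\rceil\le3\kappa/\theta$. The correlations in Lemma 2 satisfy

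$$\rho_j\le\sqrt{1-\theta^2/\kappa^2}\le\cos\frac{\pi}{2k}.$$

We apply Lemma 3 to each $S_i$, conditionally on $X$, and obtain

$$F:=\sum_i\mathbb P(S_i\ne S_i')\le C\kappa\Big(\frac\Delta\theta+\theta n\Big).$$

Choose $\theta=\frac12\sqrt{\Delta/n}$, or let $\theta\to0$ if $\Delta=0$. This gives

$$F\le C\kappa\sqrt{n\Delta}.\tag{8}$$

Finally, write $Y=\hat Y+(Y-\hat Y)$ and use $2\,\mathbb E\operatorname{Var}(\hat Y\mid X)=\mathbb E\|\hat Y-\hat Y'\|^2\le4B^2F$. Then

$$\mathcal L_{\rm stoch}=\mathbb E\operatorname{Var}(Y\mid X)\le4B^2F+2\,\mathbb E\|Y-\hat Y\|^2.$$

The theorem follows from (7), (8) and $\Delta\le\sqrt{n\Delta}$. ∎

**Remark.** Suppose that all tiles have the same law and that the global maxima of $\Phi$ are nondegenerate. Centre the balls at these maxima. Then $\psi$ grows quadratically inside the balls, so $\mathbb E\|Y-\hat Y\|^2\le C\Delta$. The bound becomes $\mathcal L_{\rm stoch}\le C\kappa\sqrt{n\Delta}$, with $C$ depending on the tile law.

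### A.3 Proof of Theorem 2

**Part (a)** is a random coding argument. Write $\iota=\sum_i\iota_i$, $\nu=\bigotimes_i\nu_i$, $P^*=\bigotimes_iP_i^*$ and $I^*=\mathbb E_{P^*}\iota\le An$.

The squared error of tile $i$ has mean at most $\operatorname{Var}X_i-v$ under $P_i^*$, and at least $\operatorname{Var}X_i$ under $p_i\otimes\nu_i$. These laws are thus at total variation distance at least $v/(4B^2)$. Pinsker's inequality gives $I^*\ge cn$.

*The reconstructions.* Let $u=C_0\sqrt{n\log n}$ with $C_0$ large. Call $(x,y)$ matched if $|\iota(x,y)-I^*|\le u$. By Hoeffding's inequality, unmatched pairs have $P^*$-probability at most $n^{-4}$. So all $x$ outside a set of probability $2n^{-4}$ have $P^*(\text{matched}\mid x)\ge\frac12$. For these $x$,

$$\nu\{y:(x,y)\text{ matched}\}\ge\tfrac12e^{-I^*-u}.$$

Draw $y_1,\dots,y_M$ independently from $\nu$, with $M=\lceil e^{I^*+2u}\rceil$, and put $y_0=0$. Let $J(x)$ be the first index $k\ge1$ with $(x,y_k)$ matched, or $0$ if there is none. On average, $\mathbb P(J=0)\le2n^{-4}+\exp(-e^u/2)\le n^{-3}$. Fix a draw with $\mathbb P(J=0)\le n^{-3}$. Since $\|x-y\|^2=-\beta\iota(x,y)-\beta\sum_i\log h_i(x_i)$, we get

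$$\mathbb E\|X-y_J\|^2\le\Lambda-\beta I^*+\beta u+O(1).\tag{9}$$

*The latent code.* Put $T=I^*+4u$ and $s=e^{-T/d}$. Draw $\mu^{(0)},\dots,\mu^{(M)}$ independently from $\mathcal N(0,(1-s^2)I_d)$, and let $q^{(k)}=\mathcal N(\mu^{(k)},s^2I_d)$. Encode $x$ by $q^{(J(x))}$. Decode $z$ to the first $y_k$ with $\log(q^{(k)}(z)/\gamma(z))\ge T-u$, or to $0$ if there is none.

We now average over this draw. The mean of each $q^{(k)}$ is $\gamma$, and the mean of $\mathcal L_{\rm KL}$ is $T$. By Markov's inequality, some wrong index passes the test with probability at most $Me^{u-T}\le2e^{-u}$.

For the true index, the test statistic is $T+\frac12(\|Z\|^2-\|\xi\|^2)$. The variables $Z_j\pm\xi_j$ are independent centred normals with variances $2(1\pm s)$. For $t^2\le\frac12$, the second term therefore has moment generating function

$$\big(1-t^2(1-s^2)\big)^{-d/2}\le e^{t^2d(1-s^2)}\le e^{2t^2T}.$$

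With $t=-u/(4T)$, the true index fails with probability at most $e^{-u^2/(8T)}\le1/n$. A decoding error costs at most $4B^2n$. Together with (9), the mean of $\Delta$ is at most $5\beta u+O(1)$.

*The mutual informations.* Let $n/K\le d\le Kn$, so that $s$ is bounded below. Fix $i$ and put $\pi_k=\mathbb P(J=k\mid X_i)$. We have

$$I(X_i;Z_j)\le\mathbb E\,\chi^2\big(P_{Z_j|X_i}\,\|\,\mathcal N(0,1)\big).$$

On averaging over the code, the cross terms between different indices vanish, and the right side becomes $(s^{-2}-1)\,\mathbb E\sum_k\pi_k^2$.

Since all $\Phi_l\le1$, we have $\mathbb E[e^{\iota(X,y_k)}\mid X_i]\le e^A$. Markov's inequality gives $\pi_k\le e^{A+u-I^*}$ for $k\ge1$. Also $\mathbb E\pi_0\le n^{-3}$. The mean of $\sum_{i,j}I(X_i;Z_j)$ is thus at most

$$nd\,s^{-2}\big(n^{-3}+e^{A+u-I^*}\big)=O(1/n).$$

This sum and $\Delta$ are nonnegative, so some code keeps both within three times their means.

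**Part (b).** Group the latent variables by their tile. The groups, each taken with its tile, are independent. So the best decoder $\mathbb E[X\mid Z]$ acts tile by tile and takes values in $\mathbb B^n$. It therefore suffices to bound the excess of single-tile VAEs with $\mathbb B$-valued decoders away from zero.

Suppose that $\Delta\to0$ along a sequence of such VAEs, whose tiles and dimensions may vary. Put

$$L=\log\frac{q_X(Z)}{\gamma(Z)},\qquad W=L-\iota(X,f(Z)).$$

Then $\mathbb EW=\Delta/\beta$ and $\mathbb Ee^{-W}=\int\Phi(f(z))\,\gamma(dz)\le1$. Hence $\mathbb E[W-1+e^{-W}]\to0$, and $W\to0$ in probability. It follows that $\mathbb P(|L|>A+1)\to0$.

Given $X=x$,

$$L=\mathrm{KL}(q_x\|\gamma)+\sum_j\Big[\mu_j\sigma_j\xi_j+\tfrac12(\sigma_j^2-1)(\xi_j^2-1)\Big].$$

Its variance is $V(x)=\sum_j[\mu_j^2\sigma_j^2+\frac12(\sigma_j^2-1)^2]$. By Lemma 4, $V(X)\to0$ in probability. If $V(x)\le\frac18$, then all $\sigma_j^2\ge\frac12$, and so $\mathrm{KL}(q_x\|\gamma)\le V(x)$.

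By Pinsker's inequality, the total variation distance between the law of $(X,Z)$ and $p\otimes\gamma$ tends to zero. Thus $\mathcal L_{\rm rec}\ge\operatorname{Var}X-o(1)\ge\ell+v-o(1)$, a contradiction. ∎

### A.4 Proof of Theorem 3

Fix an integer $k\ge t^{-2}$, and let $Z^{(1)},\dots,Z^{(k)}$ be latent samples that are independent given $X$. Choose weights with sum $1$ and sum of squares $t^2$. Given $X$, the weighted sum of the samples has the law of $\mu+t\sigma\odot\xi$. Since $\Lambda-\beta\mathcal L_{\rm KL}=\mathcal L_{\rm rec}-\Delta$, it suffices by (3) to prove

$$I(X;Z^{(1)},\dots,Z^{(k)})\le\mathcal L_{\rm KL}+o(n).\tag{10}$$

Fix $\eta\in(0,1]$ and use the notation of Sec. A.2. For $l\ge2$, conditional independence and data processing give

$$\begin{aligned}I(X;Z^{(l)}\mid Z^{(<l)})&=I(X;Z)-I(Z^{(l)};Z^{(<l)})\\&\le I(X;Z)-I(S;S')\\&\le I(X;Z)-I(X;S)+H(S\mid S').\end{aligned}$$

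Each $S_i$ takes boundedly many values, and $F=o(n)$ by (8). Fano's inequality, applied to each tile, gives $H(S\mid S')=o(n)$.

The rounded output $\hat Y$ is a function of $S$. Applying (3) to $\hat Y$, and then (7) with the triangle inequality in $L^2$, we obtain

$$\beta\big(I(X;Z)-I(X;S)\big)\le\Delta+\mathbb E\|X-\hat Y\|^2-\mathcal L_{\rm rec}\le C\sqrt\eta\,n+o(n),$$

where $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, the chain rule yields (10). ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Theorem 2(a) gives $\Delta=o(n)$, so $\mathcal L_{\rm stoch}=o(n)$ by Theorem 1.

To bound $\mathcal L_{\rm rec}$ from below, project each decoded tile onto $\mathbb B$. This increases neither $\mathcal L_{\rm rec}$ nor $\Delta$. For $y\in\mathbb B$ we have $\Pi_{i,y}\ge e^{-A}p_i$, so $\int\|x-y\|^2\,\Pi_{i,y}(dx)\ge e^{-A}v$. By (6), Pinsker's inequality and Cauchy–Schwarz,

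$$\mathcal L_{\rm rec}\ge e^{-A}vn-4B^2\sqrt{n\Delta/(2\beta)}.$$

For the last claim, the total correlation lies between $0$ and $\mathrm{KL}(P_Z\|\gamma)$, which is at most $\Delta/\beta$ by (3) and (4). The penalized infimum is therefore still $\Lambda+o(n)$, and its near-minimizers have $\Delta=o(n)$. ∎

**Corollary 2.** We may assume $D(R)>0$. The function $D$ is convex and decreases to zero, so it has a subgradient $-\beta<0$ at $R$. For this β, we have $\ell_i=D(R)+\beta R$.

Normalize the channel noise to unit variance. The input $U(X)\in\mathbb R^d$ then satisfies $\mathbb E\|U\|^2\le dP$, with $d/n\to b$. The rescaled output $Z=(U+\xi)/\sqrt{1+P}$ defines a VAE with $\kappa=1$ and $\mathcal L_{\rm KL}\le\frac d2\log(1+P)$. Hence $\Delta=o(n)$, and Theorem 3 applies. ∎

### A.6 Auxiliary Statements

**Lemma 1 (Isolated wells).** *For every $\eta>0$ there are $\tau>0$ and $N_\eta<\infty$ with the following property. Every tile admits at most $N_\eta$ open balls, with centres in $\mathbb B$, radii at most $\sqrt\eta/2$ and mutual distances at least $\tau$, such that $\psi(y)\ge\tau(1+\|y\|^2)$ outside their union.*

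*Proof.* For a positive measure $\lambda$ on $\mathbb B$, put $\Phi_\lambda(y)=\int e^{-\|x-y\|^2/\beta}\lambda(dx)$. Let $\mathcal K$ consist of the measures of mass at most $e^A$ that are supported on a line or on at most $N$ points and satisfy $\max\Phi_\lambda=1$. The function $\Phi$ of any tile equals $\Phi_\lambda$ for $\lambda=p/h\in\mathcal K$.

For mass at most $e^A$, the functions $\Phi_\lambda$ are equicontinuous and satisfy

$$\Phi_\lambda(y)\le\exp\big(A-(\|y\|-B)_+^2/\beta\big).\tag{11}$$

So $\lambda\mapsto\Phi_\lambda$ is continuous from the weak topology to the supremum norm. Both support conditions are weakly closed, and hence $\mathcal K$ is compact.

We claim that each $\Phi_\lambda$ with $\lambda\in\mathcal K$ has finitely many maximizers. The equation $\nabla\Phi_\lambda=0$ places them in the convex hull of the support. If that hull is a segment, the claim holds because $\Phi_\lambda$ is real analytic and nonconstant on the line through it. For finite support, we use the theorem that *every finite Gaussian mixture on $\mathbb R^m$ has finitely many global maximizers* (Améndola and Rodriguez, 2026, Theorem 1.1 and Sec. 6.1; Okuno, 2026).

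Given $\lambda_0\in\mathcal K$, surround its maximizers by open balls of radius at most $\sqrt\eta/2$ with disjoint closures. Outside these balls, $\Phi_{\lambda_0}\le1-2\epsilon$ for some $\epsilon>0$. Then $\Phi_\lambda\le1-\epsilon$ there for all $\lambda$ in a neighbourhood of $\lambda_0$.

Finitely many such neighbourhoods cover $\mathcal K$. This gives uniform bounds on the number and separation of the balls, and a uniform positive lower bound for $\psi$ outside them. Combining this with (11) proves the lemma. ∎

**Lemma 2 (Small moves have little effect).** *Let $0<\theta\le\frac12$, and let $a_j$ be as in the definition of the noise spread. With an independent $\zeta\sim\gamma$, put*

$$\rho_j=\sqrt{1-\theta^2a_j^2/\sigma_j(X)^2},\qquad \tilde\xi_j=\rho_j\xi_j+\sqrt{1-\rho_j^2}\,\zeta_j,\qquad \tilde Z=\mu(X)+\sigma(X)\odot\tilde\xi.$$

*Then $(X,\tilde Z)$ has the law of $(X,Z)$, and*

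$$\mathbb E\|f(Z)-f(\tilde Z)\|^2\le4\Delta+8\theta^2\beta\mathcal L_{\rm KL}.$$

*Proof.* Given $X$, the vector $\tilde\xi$ is standard normal, which proves the first claim.

Given $(X,Z)$, the coordinates $\tilde Z_j$ are independent with laws $\mathcal N(\mu_j+\rho_j\sigma_j\xi_j,\theta^2a_j^2)$. We compare these with the laws $\mathcal N(\bar\rho_jZ_j,\theta^2a_j^2)$, where $\bar\rho_j=\sqrt{1-\theta^2a_j^2}$. The latter depend on $Z$ only.

Drop the index $j$. The means differ by $(1-\bar\rho)\mu+(\rho-\bar\rho)\sigma\xi$. We have $1-\bar\rho\le\theta^2a^2$. Since $\rho+\bar\rho\ge1$, we also have $|\rho-\bar\rho|\le\theta^2a^2|\sigma^{-2}-1|$. Using $a^2\le\min(1,\sigma^2)$, the KL divergence averaged over $\xi$ is at most

$$\frac{\theta^2a^2}2\Big[\mu^2+\frac{(1-\sigma^2)^2}{\sigma^2}\Big]\le\frac{\theta^2}2\Big[\mu^2+\frac{(1-\sigma^2)^2}{\max(1,\sigma^2)}\Big]\le\theta^2\big[\mu^2+\sigma^2-1-\log\sigma^2\big].$$

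The last step follows from $r-1-\log r=\int_1^r(t-1)\,dt/t$. Summing over $j$ and averaging over $X$ gives at most $2\theta^2\mathcal L_{\rm KL}$.

Mutual information is at most the mean divergence from any fixed reference law. We take $\gamma$ for $Z$, followed by the comparison kernel above. The chain rule gives

$$I(X;Z,\tilde Z)\le(1+2\theta^2)\mathcal L_{\rm KL}.$$

By the parallelogram law, the average $\frac12(f(Z)+f(\tilde Z))$ has distortion $\mathcal L_{\rm rec}-\frac14\mathbb E\|f(Z)-f(\tilde Z)\|^2$. Applying (3) to this average proves the bound. ∎

**Lemma 3 (Rotation; after Kindler and O'Donnell, 2012).** *Let $r$ be a measurable function on $\mathbb R^d$ with finitely many values, and let $k\ge1$ be an integer. Let $\xi,\zeta$ be independent standard normal vectors, and put $\tilde\xi_j=\rho_j\xi_j+\sqrt{1-\rho_j^2}\,\zeta_j$ with $0\le\rho_j\le\cos\frac\pi{2k}$. Then*

$$\mathbb P\big(r(\xi)\ne r(\zeta)\big)\le k\,\mathbb P\big(r(\xi)\ne r(\tilde\xi)\big).$$

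*Proof.* Let $c_{b,\alpha}$ be the coefficients of $\mathbf 1_{r=b}$ in the orthonormal Hermite basis. Then

$$\mathbb P\big(r(\xi)=r(\tilde\xi)\big)=\sum_{b,\alpha}c_{b,\alpha}^2\prod_j\rho_j^{\alpha_j},$$

which is nondecreasing in each $\rho_j\ge0$. So we may assume that all $\rho_j=\cos\frac\pi{2k}$.

The vectors $\cos\frac{l\pi}{2k}\,\xi+\sin\frac{l\pi}{2k}\,\zeta$, for $l=0,\dots,k$, lead from $\xi$ to $\zeta$. Each consecutive pair has the law of $(\xi,\tilde\xi)$, and a union bound completes the proof. ∎

**Lemma 4 (Gaussian likelihood ratios are unbounded).** *For all $t_0,\epsilon>0$ there is $\delta>0$ such that, in any dimension, every variable $L=b_0+\sum_j(b_j\xi_j+b_j'\xi_j^2)$ with $\operatorname{Var}L\ge\epsilon$ satisfies $\mathbb P(|L|>t_0)\ge\delta$.*

*Proof.* Suppose that $\mathbb P(|L|>t_0)\to0$ along a sequence of such variables. Gaussian hypercontractivity gives $\|L\|_4\le3\|L\|_2$. Hence

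$$\mathbb EL^2\le t_0^2+9\,\mathbb EL^2\;\mathbb P(|L|>t_0)^{1/2},$$

so the sequence is bounded in $L^2$ and in $L^4$. A subsequence converges in law to a bounded variable with variance at least $\epsilon$.

Each $L$ is a constant plus a sum of independent normal and scaled noncentral $\chi^2$ variables. It is therefore infinitely divisible, and so is the limit. A bounded infinitely divisible variable is constant (Feller, 1971, Ch. VI), which is a contradiction. ∎
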